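# Broadcast complexity of consensus with time-varying interactions: Worst-case limits of event-triggering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many broadcasts single integrators need in the worst case to reach average consensus over undirected time-varying graphs. We allow every deterministic causal protocol whose pairwise couplings are antisymmetric and held constant between broadcasts, even one run by a coordinator that sees all states and the current graph. Consider $n$ agents with weighted degrees at most four and excitation level $\lambda$ over windows of fixed length. For large $n$ and small $\lambda$, reducing the disagreement by a factor $\varepsilon\le 1/100$ takes
$$\Theta\big(n\min\{\lambda^{-1},n^2\}\ln(1/\varepsilon)\big)$$
broadcasts. Periodic sampling attains this order when $\lambda\ge n^{-2}$, so in that range no such protocol improves its worst case by more than a constant factor. Order $n^3\ln(1/\varepsilon)$ is necessary on unweighted graphs that are connected at every instant, and with a coordinator it suffices on all integrally connected networks. These lower bounds allow switching with no prescribed dwell time, and their constant is very small.

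## 1. Introduction

Geese call in flight, fireflies flash, and bees dance at the hive. Such groups stay coordinated through occasional signals, although the neighbours of each member keep changing. Event-triggered control seeks the same economy for engineered networks. Two questions can be asked about it: whether a given triggering rule leads to agreement, and how few signals any rule could use. This paper is about the second.

Dimarogonas et al. (2012) and Seyboth et al. (2013) proved event-triggered consensus on fixed graphs, and Nowzari and Cortés (2016) treated switching graphs. Arun Kumar et al. (2017), whose work is our starting point, analysed static and exponentially decaying triggers under persistently exciting weights and switching spanning trees. These works prove convergence and exclude Zeno behaviour, but they do not show that communication is saved. The survey of Nowzari et al. (2019) points to the comparison with periodic implementations as a gap in the subject. Meister et al. (2023) made this comparison for a particular trigger, with noise-driven agents and all-to-all communication.

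The lower bounds for averaging that we know of count synchronous rounds. Olshevsky and Tsitsiklis (2010) showed that smooth memoryless updates need $\Omega(n^2\ln(1/\varepsilon))$ rounds. Dinitz et al. (2017) obtained $\Omega(n^2)$ rounds for matching-based load balancing by repeatedly re-sorting a path; see also Gilbert et al. (2021). Kovalev et al. (2021) and Metelev et al. (2023) limited acceleration in optimization over changing networks by slowing the spread of information.

Those arguments do not cover general triggers, which are asynchronous and discontinuous, have memory, and may overshoot on purpose. Overshooting is useful. On a fixed graph of bounded degree and algebraic connectivity $\lambda$, sampling intervals taken from the roots of a Chebyshev polynomial need only $O(n\lambda^{-1/2}\ln(1/\varepsilon))$ broadcasts (Young, 1953).

We show that time variation removes this gain. Our lower bound counts individual broadcasts and places no limit on memory, gain or knowledge of the present state. We match it for every small excitation level, over windows of fixed length.

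Section 2 fixes notation and Section 3 gives the dynamics. Section 4 defines protocols and proves the upper bounds. Section 5 proves the lower bound and treats switching topologies. Section 6 concludes.

## 2. Preliminaries

### 2.1 Notions of graph theory

A *weight signal* $W$ consists of piecewise continuous, right-continuous functions $w_{ij}(t)=w_{ji}(t)\ge0$, for $i\neq j$ in $\{1,\dots,n\}$. The degree of agent $i$ is $\sum_j w_{ij}(t)$. The Laplacian is the symmetric matrix defined by
$$v^\top L(t)v=\sum_{i<j}w_{ij}(t)(v_i-v_j)^2,$$
and $\lambda_2$ denotes the second smallest eigenvalue. A connected graph with unit weights has $\lambda_2\ge4/n^2$ (Fiedler, 1973).

### 2.2 Persistence of excitation

**Definition 1.** The class $\mathcal W_{\rm pe}(\lambda,T)$ consists of the weight signals with degrees at most $4$ such that
$$\lambda_2\Big(\frac1T\int_t^{t+T}L(\tau)\,d\tau\Big)\ge\lambda\qquad\text{for all }t\ge0.$$
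The class $\mathcal W_{\rm sw}$ consists of the piecewise constant signals that are, at each time, connected graphs with unit weights and degrees at most $4$. The class $\mathcal W_\infty$ consists of the *integrally connected* signals, for which the pairs with $\int_0^\infty w_{ij}=\infty$ form a connected graph.

Thus $\mathcal W_{\rm sw}\subset\mathcal W_{\rm pe}(4/n^2,T)$, and $\mathcal W_{\rm pe}(\lambda,T)\subset\mathcal W_\infty$ for every $\lambda>0$. The excitation need not be carried by one fixed spanning tree.

### 2.3 Other conventions

The Euclidean norm is $\|\cdot\|$. For $x\in\mathbb R^n$ with mean $\bar x$, the disagreement is $\delta=x-\bar x\mathbf 1$, and $V=\|\delta\|^2$. If all states lie in an interval of length $\ell$, then $V\le n\ell^2/4$.

## 3. Network Models

The agents are single integrators with states $x_i\in\mathbb R$ and dynamics
$$\dot x_i=\sum_{j\ne i}w_{ij}(t)\,\phi_{ij}(t),\qquad \phi_{ij}=-\phi_{ji}.\tag{1}$$
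The network determines the weights and the protocol determines the couplings $\phi_{ij}$. Antisymmetry keeps $\bar x$ constant.

The closed loop of Arun Kumar et al. (2017) is the case $\phi_{ij}=k(\hat x_j-\hat x_i)$, where $k$ is a gain and $\hat x_i$ is the state last broadcast by agent $i$.

## 4. Event-Triggered Control

**Definition 2.** A *protocol* assigns to each initial state and weight signal a set of broadcast times for each agent, finite in every bounded interval, and right-continuous antisymmetric couplings, such that:

- **(P1)** $\phi_{ij}$ changes only when $i$ or $j$ broadcasts;
- **(P2)** the broadcasts and couplings on $[0,t]$ are determined by $x(0)$ and the restriction of $W$ to $[0,t]$.

This includes the static trigger $|\hat x_i-x_i|=c$ and the dynamic trigger $|\hat x_i-x_i|=ce^{-\beta t}$. It includes every other deterministic causal choice of sampling times, as well as saturated or quantized couplings and messages other than the state. A single broadcast by agent $i$ may reset all the $\phi_{ij}$ to arbitrary values.

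Let $t_\varepsilon$ be the first time at which $\|\delta(t)\|\le\varepsilon\|\delta(0)\|$. The *cost* $B(\varepsilon)$ is the total number of broadcasts in $[0,t_\varepsilon]$. It is infinite if this accuracy is never reached. For a class $\mathcal W$, put
$$B^*(\mathcal W,\varepsilon)=\inf_{\text{protocols}}\ \sup_{x(0),\ W\in\mathcal W}B(\varepsilon).$$

### 4.1 Upper bounds on the number of broadcasts

The first estimate is of a standard kind; compare Nedić et al. (2009).

**Lemma 1 (periodic sampling).** *Let $\phi_{ij}=\hat x_j-\hat x_i$, and let all agents broadcast at the multiples of $1/8$. On $\mathcal W_{\rm pe}(\lambda,T)$, with $\lambda\le 1\le T$ and $\varepsilon\le1/2$, the cost is $O(nT^2\lambda^{-1}\ln(1/\varepsilon))$.*

*Proof.* The samples obey $\delta_{k+1}=(I-L_k)\delta_k$, where $L_k=\int_{k/8}^{(k+1)/8}L$ satisfies $0\preceq L_k\preceq I$. Let $r=\lceil8T\rceil\le9T$ and $D=\sum_{k<r}\delta_k^\top L_k\delta_k$.

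Since $L_k^2\preceq L_k$, we have $\|\delta_0\|^2-\|\delta_r\|^2\ge D$, and $\|\delta_k-\delta_0\|^2\le rD$ for $k\le r$. Therefore
$$\lambda T\|\delta_0\|^2\le\sum_{k<r}\delta_0^\top L_k\delta_0\le(2+2r^2)D\le164T^2D.$$
So every $r$ samples multiply $V$ by at most $1-\lambda/(164T)$. ∎

The next protocol uses a coordinator. Its cost does not depend on the excitation.

**Lemma 2 (sweeps).** *For $n\ge2$ and $0<\varepsilon<1$,*
$$B^*(\mathcal W_\infty,\varepsilon)\le n\big\lceil(n^2+2)\ln(1/\varepsilon)\big\rceil.$$

*Proof.* Each agent holds an integer $v_i$, initially zero, and $\phi_{ij}=v_j-v_i$. In one *sweep* each agent broadcasts once, lowering $v_i$ by one. Let $A$ be the set of agents that have not yet done so.

The sweep starts when an agent with the smallest state leaves $A$. After that, whenever the gap
$$g=\min_{i\in A}x_i-\max_{j\notin A}x_j$$
is zero, an agent with the smallest state in $A$ leaves. Thus $g\ge0$ throughout.

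States in $A$ do not increase, and the others do not decrease. The sum of the states in $A$ falls at rate $f=\sum_{i\in A,j\notin A}w_{ij}$. For fixed $A$ the integral of $f$ diverges, so each wait is finite.

During a wait, $\dot V\le-2gf$ and $\dot g\ge-2f$ almost everywhere, so $\dot V\le g\dot g$. If $g_k$ is the gap just after the $k$th departure, the following wait therefore lowers $V$ by at least $g_k^2/2$.

Let $\ell_k$ be the state of the $k$th agent as it leaves. Then $\ell_k\le\ell_{k+1}\le\ell_k+g_k$, and at the end of the sweep all states lie in $[\ell_1,\ell_n]$. The values $V,V'$ before and after the sweep satisfy
$$V'\le\frac n4\Big(\sum_kg_k\Big)^2\le\frac{n^2}4\sum_kg_k^2\le\frac{n^2}2(V-V').$$
Hence $V'\le e^{-2/(n^2+2)}V$. Stop after $\lceil(n^2+2)\ln(1/\varepsilon)\rceil$ sweeps. ∎

For fixed accuracy, the same order in $n$ needs no coordinator once a common threshold has been set. We combine the static trigger with a dead zone, a device used by De Persis and Frasca (2013).

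**Lemma 3 (static trigger with a dead zone).** *Suppose $\delta(0)\neq0$, and set $h=\frac23\varepsilon\|\delta(0)\|n^{-3/2}$. Let agent $i$ broadcast its state at time zero and whenever $|\hat x_i-x_i|=h$. Let $\phi_{ij}=\hat x_j-\hat x_i$ if $|\hat x_j-\hat x_i|\ge3h$, and $\phi_{ij}=0$ otherwise. Then $B(\varepsilon)\le n+9n^3/(4\varepsilon^2)$ on $\mathcal W_\infty$.*

*Proof.* If $\phi_{ij}\ne0$, then $x_j-x_i$ has the same sign and has size at least $h$. Hence
$$\dot V\le-2h\sum_{i<j}w_{ij}|\phi_{ij}|\le-h\sum_i|\dot x_i|.$$
An agent travels at least $h$ between broadcasts, so there are at most $n+V(0)/h^2$ broadcasts.

After the last one, $\phi_{ij}$ must vanish on every pair with $\int w_{ij}=\infty$. The states then lie in an interval of length $3hn$, so $\|\delta\|\le\varepsilon\|\delta(0)\|$. ∎

## 5. Consensus Analysis

**Theorem 1.** *There are absolute constants $c_0,C_0,\lambda_0>0$ and $n_0$ such that, for $n\ge n_0$, $0<\lambda\le\lambda_0$, $T\ge1$ and $0<\varepsilon\le1/100$,*
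$$c_0\,n\min\Big\{\frac1\lambda,n^2\Big\}\ln\frac1\varepsilon\ \le\ B^*\big(\mathcal W_{\rm pe}(\lambda,T),\varepsilon\big)\ \le\ C_0\,n\min\Big\{\frac{T^2}\lambda,n^2\Big\}\ln\frac1\varepsilon .$$
*The lower bound already holds for one initial state in $\{-1,0,1\}^n$, depending only on $n$ and $\lambda$, and for piecewise constant weights with $\lambda_2(L(t))\ge\lambda$ at every $t$.*

**Note.** The classes impose no dwell time. For protocols as general as ours this matters: if a connected graph were known to stay fixed for a given time, a coordinator could solve for couplings that reach consensus within that time. Corollary 3 and Theorem 2 give versions with a dwell time.

The proof arranges the agents in long chains, roughly in order of their states. Mass could pass cheaply along a chain if every agent forwarded what it received. The network prevents this by deleting edges, so that mass piles up unless nearby agents broadcast. When enough has piled up, the network exchanges two agents, which moves mass back along the chain. A potential function shows that these exchanges more than pay for the disruption they cause.

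*Proof.* The upper bound follows from Lemmas 1 and 2.

For the lower bound, fix a protocol. We may assume that its worst-case cost, for the initial state of Step 1 and the weights in the statement, is some $\bar B<\infty$. We may also assume that it never makes more than $\bar B$ broadcasts, by freezing it at the first instant when it would exceed that number.

Fix the absolute constants
$$\theta=10^{-4},\quad\eta=6\theta^2,\quad M=3/\theta^2,\quad a=100/\eta,\quad\kappa=2a,\quad\sigma=2\kappa M/\eta .$$
Note that $\kappa M=\eta\sigma/2$, and in particular $3\kappa\le\eta\sigma/2$.

**Step 1. The network and the initial state.**

Let $N$ be the largest integer with $N\equiv1\pmod3$ and $N\le\min\{n,(2\lambda)^{-1/2}\}$. By the choice of $n_0$ and $\lambda_0$, we may take $N$ larger than any absolute constant. Form $q=\lfloor n/N\rfloor$ disjoint *chains* of $N$ agents. Then $qN\ge n/2$.

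The agents of a chain occupy positions $1,\dots,N$, in an order that will change with time. *Cut $k$* separates the positions up to $k$ from the later ones. For $b=2,5,\dots,N-2$, *block $b$* has positions $b-1,b,b+1,b+2$ and cuts $b-1,b,b+1$.

The five *admissible pairs* of a block are all pairs of its positions except $\{b-1,b+2\}$. At every time, at least four of them are edges of weight one. The chain has no other internal edges. So it is connected, its degrees are at most $4$, and each cut is crossed by at most three edges, all in the block of that cut.

The agents at position $N$ and the agents in no chain are called *ports*. If there are $p$ ports, join every two of them with weight $1/p$. All degrees remain at most $4$.

For $v\in\mathbb R^n$, let $\bar v$ be its mean over the ports, and let $\mathcal E$ be the part of $v^\top Lv$ coming from the chains. Comparing each agent with its port gives
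$$\sum_i(v_i-\bar v)^2\le2N^2\mathcal E+2N\sum_{\text{ports }i}(v_i-\bar v)^2\le2N^2\,v^\top Lv .$$
Hence $\lambda_2(L(t))\ge1/(2N^2)\ge\lambda$.

In each chain, start $\lfloor N/2\rfloor$ agents at $1$ and equally many at $-1$. All other agents start at $0$, so $\bar x=0$.

**Step 2. Phases and the barrier.**

Each chain is managed separately. Let $m(t)$ be the sum of $|x_i(t)|$ over its agents. A *phase* starting at $t_0$ ends when $m$ first equals $2m(t_0)$ or $m(t_0)/20$, and then the next phase starts. In the second case the phase is *contracting*. Steps 2–6 prove the following claim.

> **Claim.** In each contracting phase $[t_0,t_1)$, the agents of the chain broadcast at least $c_1N^3$ times, where $c_1=1/(800\sigma^2)$.

Within a phase, multiply all states and couplings by a fixed nonzero number, and write $y_k$ for the scaled state at position $k$. Choose the number so that initially $\sum|y_k|=N^2$ and $\sum y_k\le0$. At the start of the phase, order the agents so that $y_1\le\dots\le y_N$, and make all admissible pairs edges.

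Put $S_k=y_1+\dots+y_k$. Throughout the phase,
$$|y_k|\le2N^2,\qquad|S_k|\le2N^2 .$$
Initially $S$ is convex, with $S_0=0$, $S_N\le0$ and $\min S\le-N^2/2$. So initially $S_k\le-k(N-k)/2$.

For $0\le k\le N$, define the *barrier* and the *slack* by
$$Z_k=a(k-N/2)^2-N^2/10+U_k,\qquad s_k=Z_k-S_k .$$
The $U_k$ are integers, initially zero, and $U_0=U_N=0$ always. Initially $s_k\ge N^2/40>\sigma$. We shall maintain
$$U\text{ is concave},\qquad0\le U_k\le3N^2,\qquad s_k\ge\sigma .\tag{2}$$
Put $z_k=Z_k-Z_{k-1}$. Under (2),
$$s_k-s_{k-1}=z_k-y_k,\qquad z_{k+1}-z_k\le\kappa,\qquad|z_k|\le4N^2,\qquad s_k\le aN^2 .\tag{3}$$
Call $k$ *outer* if $\min\{k,N-k\}\le M+1$. For such $k$ we have $s_k\ge aN^2/5$, so $\eta s_k\ge20N^2$.

**Step 3. A regularity estimate.**

Call positions $j<l$ *exchangeable* if
$$(y_j-y_l)\sum_{k=j}^{l-1}\frac1{s_k}\ge\theta .\tag{4}$$
Suppose that (2) holds and no pair is exchangeable. We show that, for $2\le k\le N-2$,
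$$|y_{k+1}-y_k|\le3\eta s_k,\qquad z_k-z_{k+1}\le5\eta s_k,\qquad s_k\le(1+2\eta)s_{k\pm1}.\tag{5}$$
The point is that $\eta$ is of order $\theta^2$, although the threshold in (4) is $\theta$.

We first prove that, for $1\le k\le N-1$,
$$y_{k+1}>z_k-\eta s_k,\qquad y_k<z_{k+1}+\eta s_k .\tag{6}$$
For outer $k$ this follows from the bounds on $|y|$ and $|z|$. Let $k$ not be outer, and suppose that $y_{k+1}\le z_k-\eta s_k$. For $k-M\le j\le k$,
$$z_j\ge z_k-\kappa M\ge y_{k+1}+\tfrac12\eta s_k=y_{k+1}+3\theta^2s_k .$$
Put $R_j=\sum_{i=j}^k1/s_i$. Since $j$ and $k+1$ are not exchangeable,
$$s_{j-1}-s_j=y_j-z_j<\theta/R_j-3\theta^2s_k .\tag{7}$$

Because $R_j\ge1/s_k$, each step to the left raises the slack by less than $\theta s_k$. Thus $s_j\le2s_k$ for $k-1/\theta\le j\le k$.

For $k-M\le j\le k-1/\theta$ it follows that $R_j\ge1/(2\theta s_k)$, and then (7) gives $s_{j-1}-s_j<-\theta^2s_k$. After $2/\theta^2$ such steps the slack is negative. Since $1/\theta+2/\theta^2\le M$, this contradicts (2).

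The second inequality in (6) follows from the same argument applied to the sequences $-y_{N+1-j}$, $-z_{N+1-j}$ and $s_{N-j}$.

For $2\le k\le N-1$, (3) and (6) give
$$-2\eta s_k\le s_k-s_{k-1}\le2\eta s_{k-1}.$$
So neighbouring slacks differ by a factor of at most $1+2\eta$. For $2\le k\le N-2$, (6) then gives
$$z_k-z_{k+1}-2\eta s_k<y_{k+1}-y_k<z_{k+2}-z_{k-1}+\eta(s_{k-1}+s_{k+1})\le3\eta s_k .$$
Together with $z_k-z_{k+1}\ge-\kappa$, this proves (5).

**Step 4. The switching rule.**

Each block has a label $\chi_b\in\{0,\pm1\}$. It is *idle* if $\chi_b=0$ and *armed* otherwise. All blocks are idle at the start of a phase. An armed block becomes idle when one of its agents broadcasts; this changes no edge.

Let $F_b(t)$ be the largest scaled $|\phi_{ij}(t)|$ over the five admissible pairs of block $b$. The *counter* of an idle block is the integral of $F_b$ since it became idle. Further events during the same idle period do not reset the counter.

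The network acts when a pair becomes exchangeable, a slack reaches $\sigma$, or a counter reaches $1$. It then performs the following operations, in order.

1. **Exchange.** While some pair $j<l$ is exchangeable, make the blocks containing $j$ or $l$ idle and swap the two agents. At most four blocks are involved.

2. **Raise.** While $s_k=\sigma$ for some $k$, add $1$ to $U_k$, and then restore concavity by adding $1$ to any $U_j$ with $U_{j-1}-2U_j+U_{j+1}\ge1$, until there is none. The first addition and the restoration together count as one raise.

3. **Arm.** For each idle block whose counter is $1$, choose its edges and a sign $\chi_b$ so that, with the couplings held just before this instant,
$$\chi_b\frac d{dt}(y_{b+1}-y_b)\ge F_b/2 .\tag{8}$$

Each exchange adds the positive amount $y_j-y_l$ to $s_j,\dots,s_{l-1}$ and changes no other slack. There are finitely many orderings, so operation 1 terminates.

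In a raise, $s_k=\sigma$ implies that $k$ is not outer and that $U_k\le\sigma+2.1N^2\le3N^2-1$. The restoration never increases $\max U$. So it terminates, and (2) is preserved. Raises only increase slacks, so they create no exchangeable pair.

To achieve (8), note that positions $b$ and $b+1$ have no edges outside their block. Each admissible pair enters $\frac d{dt}(y_{b+1}-y_b)$ with coefficient $\pm1$ or $\pm2$. Compare using all five pairs with omitting one that attains $F_b$. The two derivatives differ by at least $F_b$, so one has size at least $F_b/2$. By (P1), inequality (8) remains true for as long as the block is armed.

After these operations no pair is exchangeable, all slacks exceed $\sigma$, and all counters are below $1$. Hence a positive time passes before the next action.

**Step 5. Raises require broadcasts.**

For a cut $k$ of block $b$, define
$$\tilde s_k=s_k+6\chi_b(y_{b+1}-y_b),\qquad H=\sum_{k=1}^{N-1}\ln\tilde s_k .$$
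At all times,
$$|\tilde s_k-s_k|\le20\eta s_k .\tag{9}$$
Between actions and at arming, this follows from (5). At the start of an action it holds by continuity. Exchanges and raises preserve it, because slacks only grow and a block is made idle before its agents change. In particular,
$$0\le H\le N\ln(2aN^2).$$

We now account for every change in $H$.

*Motion in an armed block.* Here $|\dot s_k|\le3F_b$, so (8) shows that $\tilde s_k$ does not decrease.

*An idle period.* By (9), making a block idle or arming it changes $H$ by at most $61\eta$. While the block is idle, its three cuts lose at most $9\sigma^{-1}\int F_b\le9/\sigma\le\eta$ through motion. So the whole period costs at most $125\eta$.

*An exchange.* Once the affected blocks are idle, the swap adds $g=y_j-y_l$ to $\tilde s_j,\dots,\tilde s_{l-1}$. By (4) and (9), it increases $H$ by
$$\sum_{k=j}^{l-1}\ln\Big(1+\frac g{\tilde s_k}\Big)\ge\ln\Big(1+\frac\theta{1+20\eta}\Big)\ge0.9\,\theta .$$
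It starts at most four idle periods, which cost at most $500\eta=0.3\,\theta$.

*A raise.* A slack equal to $\sigma$ grows by at least $1$, and no slack falls. So $H$ increases by at least $1/(2\sigma)$.

There are fewer than $N$ initial idle periods, and each broadcast starts at most two more. Suppose that the phase has so far contained $B$ broadcasts by agents of the chain, $X$ exchanges and $P$ raises. Summing the changes in $H$ gives
$$\frac\theta2X+\frac P{2\sigma}\le125\eta(N+2B)+N\ln(2aN^2)\le B+2N\ln(2aN^2).\tag{10}$$

**Step 6. Contraction requires raises.**

Let $E=\sum_{k=1}^N(U_k-U_{k-1})^2$, which is initially zero. Adding $1$ to $U_j$ changes $E$ by
$$2-2(U_{j-1}-2U_j+U_{j+1}).$$
So the additions that restore concavity do not increase $E$. At the first addition of a raise, (5) applies with $s_k=\sigma$, and the change is
$$2+2(\kappa+z_k-z_{k+1})\le2+12\eta\sigma\le\sigma .$$
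Hence $E\le\sigma P$.

At the end of a contracting phase, $|S_k|\le N^2/20$ for all $k$. For $k=\lfloor N/2\rfloor$, the inequality $s_k\ge\sigma\ge a/4$ gives $U_k\ge N^2/20$. By Cauchy–Schwarz,
$$E\ge U_k^2/k\ge N^3/200 .$$
Now (10) yields
$$B\ge\frac{N^3}{400\sigma^2}-2N\ln(2aN^2)\ge c_1N^3,$$
which proves the Claim.

**Step 7. Ruling out Zeno behaviour of the network.**

We must check that the rule defines a weight signal. Given the weights up to and including one action or change of phase, extend them by a constant. Run the protocol until the next such event in any chain, at time $t$. Both $t$ and the new graph depend only on the run before $t$. By (P2), changing the weights from $t$ onward does not alter that run.

These instants cannot accumulate. There are at most $\bar B$ broadcasts, so by (10) each phase contains finitely many exchanges and raises, and hence finitely many armings. By the Claim, there are finitely many contracting phases. Every later completed phase doubles $m$. The couplings take finitely many values, so the states are bounded on bounded intervals, and only finitely many doublings fit in finite time.

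**Step 8. The total count.**

At time $t_\varepsilon$ we have $\|x\|^2\le\varepsilon^2qN$. So at least half the chains have $\sum x_i^2\le2\varepsilon^2N$. For these chains,
$$m(t_\varepsilon)\le\sqrt2\,\varepsilon N\le2\varepsilon\,m(0).$$
A chain that has completed $K$ contracting phases has $m\ge20^{-K-1}m(0)$. Since $\varepsilon\le1/100$, each of these chains has
$$K\ge\log_{20}\frac1{40\varepsilon}\ge\frac1{16}\ln\frac1\varepsilon .$$
By the Claim,
$$B(\varepsilon)\ge\frac q2\cdot c_1N^3\cdot\frac1{16}\ln\frac1\varepsilon\ge\frac{c_1}{64}\,nN^2\ln\frac1\varepsilon .$$
Finally, $N^2\ge\frac14\min\{\lambda^{-1},n^2\}$. ∎

Arun Kumar et al. (2017) bound the convergence rate and the inter-event time from below. Theorem 1 limits the product of the two for every protocol.

**Corollary 1.** *Let $n,\lambda,T$ be as in Theorem 1. Suppose that a protocol has constants $\Gamma,\beta,\tau>0$ such that, for all $W\in\mathcal W_{\rm pe}(\lambda,T)$ and $x(0)\in[-1,1]^n$, we have $\|\delta(t)\|\le\Gamma e^{-\beta t}$ and each agent waits at least $\tau$ between broadcasts. Then*
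$$\beta\tau\le c_0^{-1}\max\{\lambda,n^{-2}\}.$$

*Proof.* For the initial state of Theorem 1,
$$B(\varepsilon)\le n(1+t_\varepsilon/\tau)\le\frac n{\beta\tau}\ln\frac1\varepsilon+O(1),$$
uniformly in $W$. Compare with Theorem 1 and let $\varepsilon\to0$. ∎

For fixed $T$ and $\lambda\ge n^{-2}$, periodic sampling attains this order, by the proof of Lemma 1.

### 5.1 Consensus in switching topologies

**Corollary 2.** *Let $n$ be sufficiently large and $0<\varepsilon\le1/100$. For every class with $\mathcal W_{\rm sw}\subset\mathcal W\subset\mathcal W_\infty$,*
$$B^*(\mathcal W,\varepsilon)=\Theta\big(n^3\ln(1/\varepsilon)\big),$$
*with absolute constants. On $\mathcal W_{\rm sw}$, periodic sampling attains this order.*

*Proof.* In Step 1 use a single chain with $N\ge n-2$. Join the at most two remaining agents to position $N$ by unit edges. The graph is connected, has unit weights and has degrees at most $4$, and Steps 2–8 are unchanged. The upper bounds are Lemma 2, and Lemma 1 with $\lambda=4/n^2$ and $T=1$. ∎

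**Corollary 3.** *Let $n,\lambda,\varepsilon$ be as in Theorem 1. Consider the discrete-time system*
$$x_i(k+1)=x_i(k)+\sum_jw_{ij}(k)\phi_{ij}(k),$$
*with degrees at most $4$ and $\lambda_2(L(k))\ge\lambda$ at every step. Suppose that the couplings are antisymmetric and obey (P1), and that the decisions at step $k$ are determined by $x(0)$ and the weights of earlier steps. Then the lower bound of Theorem 1 holds for the worst-case number of broadcasts.*

*Proof.* Run the scheme in continuous time, holding the couplings on $[k,k+1)$ and reporting $\int_k^{k+1}w_{ij}$ to it as $w_{ij}(k)$. This is a protocol, and its states agree with the discrete system at integer times. Averaging the weights of Theorem 1 preserves the bounds on the degrees and on $\lambda_2$. ∎

In particular, every iteration $x(k+1)=x(k)-L(k)v(k)$, with $v(k)$ computed deterministically from the past, needs $\Omega(\min\{\lambda^{-1},n^2\}\ln(1/\varepsilon))$ steps in the worst case.

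The constant $c_1$ is about $10^{-54}$, so Theorem 1 describes orders of growth only. On $\mathcal W_\infty$ the network may use one edge at a time, and a short argument gives a good constant for every $n$. It uses the re-sorting idea of Dinitz et al. (2017) and a comparison of partial sums as in Gilbert et al. (2021). The cubic count, here and in Step 6, is related to the mass-moving bound of Paterson et al. (2009).

**Theorem 2.** *For all $n\ge2$ and $0<\varepsilon<1$,*
$$B^*(\mathcal W_\infty,\varepsilon)\ge(1-\varepsilon)^2\,\frac{n^3-n}6-1 .$$
*This holds even if the graph switches only at integer times.*

*Proof.* Start from $x(0)=u$, where $u_k=k-(n+1)/2$. The network works in turns, running cyclically through all partitions of the agents into two nonempty sets.

At the start of a turn, sort the agents by state. Some two of consecutive ranks $k,k+1$ lie on different sides of the partition. Make them the only edge, with weight one. End the turn at the first later integer time $t$ such that either one of the two has broadcast during the turn before $t$, or their distance is at least its initial value.

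Without a broadcast their difference is affine in time, so every turn ends. Every partition is crossed for infinite total time, so $W\in\mathcal W_\infty$.

Let $S_j$ be the sum of the $j$ smallest states. During a turn, $S_j$ never exceeds its initial value if $j\neq k$. Also, $S_k$ never exceeds the mean of the initial values of $S_{k-1}$ and $S_{k+1}$. If the turn ends without a broadcast by the pair, then $S_k$ too is at most its initial value.

Keep a nondecreasing vector $z$, initially $u$. Replace $z_k,z_{k+1}$ by their mean for each turn in which the pair broadcasts, and for the turn in progress at $t_\varepsilon$. There are at most $B(\varepsilon)+1$ replacements. By induction, at time $t_\varepsilon$ we have $S_j\le z_1+\dots+z_j$, with equality for $j=n$. So $x(t_\varepsilon)$ majorizes $z$, and
$$\|z\|\le\|x(t_\varepsilon)\|\le\varepsilon\|u\|.$$

A replacement across a gap $g=z_{k+1}-z_k$ changes $\|u-z\|^2$ by $g-g^2/2\le1/2$. Hence
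$$(1-\varepsilon)^2\,\frac{n^3-n}{12}=(1-\varepsilon)^2\|u\|^2\le\|u-z\|^2\le\frac{B(\varepsilon)+1}2.\qquad∎$$

**Note.** For $n\ge4$ and $\varepsilon\le1/2$, broadcast times fixed in advance have infinite worst-case cost on $\mathcal W_\infty$. If the schedule is infinite, the network stays silent until any given budget is spent. If it is finite, the network waits until it ends and then uses the construction above. So the finite bounds of Lemmas 2 and 3 cannot be obtained by time-triggering.

## 6. Conclusions

For deterministic causal protocols with held antisymmetric couplings, the worst-case cost of consensus on large persistently exciting networks has order $n\min\{\lambda^{-1},n^2\}\ln(1/\varepsilon)$, for small $\lambda$ and $\varepsilon$ and a fixed window. When $\lambda\ge n^{-2}$, periodic sampling is optimal up to a constant factor. Events become essential when the excitation has no uniform lower bound: they keep the cost cubic in $n$, while no fixed schedule keeps it finite.

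The lower bounds do not cover randomized protocols or couplings that evolve between broadcasts. They also leave open the narrower class in which one fixed spanning tree is persistently exciting.
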